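# Lyapunov exponents and the growth of tensor rank in typical incompressible transport

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast the rank of a tensor expansion must grow when a function of $d\ge2$ variables is transported by a typical smooth, time-periodic, incompressible flow on the torus. Typical means that the period map is drawn from an explicit probability measure on arbitrarily small $C^\infty$ perturbations of any given volume-preserving diffeomorphism. We prove that, almost surely, optimal low-rank truncation is no better than Fourier truncation on the exponential scale in time. This holds simultaneously for all initial data, all splittings of the variables and all smooth volume-preserving coordinate systems. For data outside a meagre set and in the limit of small tolerance, the rank separating $p$ variables from the others grows at the exponential rate $\min(p,d-p)\lambda_{\max}$, where $\lambda_{\max}$ is the largest Lyapunov exponent. If $\lambda_{\max}>0$ and a small diffusivity $\nu$ is added, the peak rank scales with exponent $\min(p,d-p)/2$ in $1/\nu$. For typical maps and volume-preserving coordinates we also prove Prosen's conjecture that the growth of the separability entropy does not depend on the coordinates, and we compute its rate when $d=2$.

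## 1. Introduction

Transport equations in many variables, such as the Liouville equation, are a principal target of numerical tensor methods. These methods replace a full grid by an expansion in functions of few variables, as in the Tensor-Train (TT) and Hierarchical Tucker (HT) formats [1, 2]. Their cost is set by the number of modes in the expansion.

Dektor and Venturi [3] built such expansions from recursive bi-orthogonal decompositions and propagated the modes by dynamic orthogonality. In their experiments a decoupled hyperbolic problem kept rank one and pure diffusion lowered the rank. For a coupled advection problem, however, the bi-orthogonal spectrum flattened and modes had to be added repeatedly. Later integrators adapt the rank automatically [4, 5], and some control it in terms of the best possible rank [6]. How large the best possible rank becomes is a property of the PDE, and it decides whether any of these methods can outperform a grid.

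Most known estimates are upper bounds. Some use the structure of the operator [7, 8]. Others use only smoothness [9, 10], as proposed in [3], and one would hope that these are pessimistic for solutions with separable data. Lower bounds for Kolmogorov widths [11] concern a different separation, that of space from time or from parameters. Rank also depends on the coordinates, which has motivated methods that optimize them [12, 13].

The closest earlier work is by Prosen [14]. He introduced the entropy of the bi-orthogonal spectrum of a transported density, the *separability entropy*, and observed numerically that it grows linearly for nonlinear chaotic maps. He conjectured that its growth rate does not depend on the coordinates. He also asked for examples in which the infimum of the rate over all coordinates is provably positive. Related results connect Lyapunov exponents with entanglement in quadratic quantum systems [15] and with the mixing of passive scalars [16].

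In this paper we answer these questions for typical flows. We start from any smooth volume-preserving diffeomorphism of the torus and perturb it once, at random, by an arbitrarily small amount in $C^\infty$. The resulting map $\Phi$ is then iterated deterministically. Let $u_n=u_0\circ\Phi^n$, split the variables into two groups, and let $m$ be the size of the smaller group. Truncating the Fourier series at wavenumber $N$ gives rank $O(N^m)$. Our main result, Theorem 3.1, says that almost surely nothing does better. For all $0<a<b$, all $u_0\in L^2$ and all smooth volume-preserving coordinates,

$$
\big(\text{best error with rank } e^{man}\big)\ \ge\ \big(\text{error of Fourier truncation at wavenumber } e^{bn}\big)-o(1).
$$

For data outside a meagre set and small tolerances, the rank therefore grows at the rate $m\lambda_{\max}$. The storage of every tree tensor format then grows at the same exponential rate as that of a full grid. We also obtain the corresponding law for small diffusion, and answers to both of Prosen's questions for typical maps.

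All results concern fixed $d$ and long times. They do not decide the behavior of any one prescribed map, and the perturbation need not preserve a separable structure of the velocity field.

The proof uses several known ideas: the four-cycle count from the theory of quasi-random graphs [17], averaging over a transversal parameter [18], product measures on spaces of maps [19], independent local perturbations as in [20], the Hopf argument for weak limits [21], and Pesin theory [22–24]. The main difficulty is that the coordinates may be chosen after the perturbation is known. We show that on an exponentially small cell, a smooth change of coordinates can cancel the effect of only boundedly many local perturbations. The dynamics spreads that cell over many more.

Section 2 defines the perturbation and relates Fourier spectra to Lyapunov exponents. Section 3 proves the main theorem. Section 4 derives the growth laws for hyperbolic and parabolic PDEs, and Section 5 is a summary.

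## 2. Bi-orthogonal decomposition of transported functions

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with $d\ge2$. We write $\|\cdot\|$ for the $L^2$ norm and $|S|$ for the volume of a set. Consider

$$
\partial_tu=F(t,x)\cdot\nabla u,\qquad u(0)=u_0,\tag{1}
$$

where $F$ is smooth, divergence-free and 1-periodic in $t$. At integer times the solution is $u_n=u_0\circ\Phi^n$, where the period map $\Phi$ is the time-one map of $\dot X=F(-t,X)$. Except in Section 4.4, $\Phi$ may be any smooth volume-preserving diffeomorphism.

A *coordinate system* is a $C^\infty$ volume-preserving diffeomorphism $\pi$ of $\mathbb T^d$. In these coordinates the solution is $u_n\circ\pi$.

### 2.1 Truncation errors

Let $\alpha$ be a nonempty proper subset of $\{1,\dots,d\}$, and let $m=\min(\#\alpha,d-\#\alpha)$. Every $w\in L^2$ has a bi-orthogonal (Schmidt) decomposition

$$
w=\sum_{i\ge1}\sigma_i\,\psi_i^{(\alpha)}\psi_i^{(\alpha^c)},\qquad\sigma_1\ge\sigma_2\ge\dots\ge0 .
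$$

Rank always refers to this splitting. For real $r\ge1$ put

$$
\|w\|_{[r]}^2=\sum_{i\le r}\sigma_i^2,\qquad\mathcal E_r(w)^2=\sum_{i>r}\sigma_i^2 .
$$

Then $\mathcal E_r(w)$ is the best error attainable with rank at most $r$. The quantity $\|w\|_{[r]}$ is the supremum of $|\langle w,v\rangle|$ over unit vectors $v$ of rank at most $r$, so it is a norm.

Let $P_N$ be the projection onto the Fourier modes with $|\xi|_\infty\le N$. The function $P_Nw$ has rank at most $(2N+1)^m$, and $\|(I-P_N)w\|\le\|\nabla w\|/N$. Applying this bound to $(P_Nw)\circ\pi$ gives

$$
\|(I-P_{N'})(w\circ\pi)\|\le\|(I-P_N)w\|+C_\pi\frac N{N'}\|w\|.\tag{2}
$$

All cubes below are parallel to the axes.

**Lemma 2.1.** *The norm $\|\cdot\|_{[r]}$ is not increased by $P_N$, nor by multiplication by the indicator of a cube. For a partition of $\mathbb T^d$ into cubes $q$,*

$$
\|w\|_{[r]}^2\le\sum_q\|1_qw\|_{[r]}^2.\tag{3}
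$$

*Moreover, with $p$ and $p'$ ranging over displacements in the variables $\alpha$ and $\alpha^c$ respectively,*

$$
\|w\|_{[r]}^4\le r\int w(x)\,\overline{w(x+p)}\,\overline{w(x+p')}\,w(x+p+p')\,dx\,dp\,dp'.\tag{4}
$$

*Proof.* Both operations are orthogonal projections that do not increase rank, which gives the first claim. If $v$ has rank at most $r$, then $|\langle w,v\rangle|\le\sum_q\|1_qw\|_{[r]}\|1_qv\|$, and the Cauchy–Schwarz inequality gives (3). The integral in (4) equals $\sum_i\sigma_i^4$, so (4) also follows from Cauchy–Schwarz. ∎

### 2.2 Random perturbations of the period map

Fix a smooth function $\omega$ on $\mathbb R^d$ that is positive on $(0,1)^d$ and zero elsewhere. Let $Y_1,\dots,Y_M$ be the divergence-free fields

$$
\partial_j(\omega f)\,e_i-\partial_i(\omega f)\,e_j,\qquad i<j,\quad f\text{ a monomial of degree at most }3 .
$$

For $\vartheta\in\mathbb R^M$, let $\gamma_\vartheta$ be the time-one flow of $\sum_l\vartheta_lY_l$. It preserves volume and is the identity outside the unit cube.

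Fix $0<\mu\le1$ and put $\mu_j=\mu2^{-j^2}$. To each dyadic cube $D$ of side $2^{-j}$, $j\ge1$, attach an independent vector $\theta_D$, uniform on $[-1,1]^M$. Let $A_D$ be the dilation of $D$ onto the unit cube, and define

$$
g_j=A_D^{-1}\circ\gamma_{\mu_j\theta_D}\circ A_D\quad\text{on each such }D.
$$

Given any smooth volume-preserving diffeomorphism $\Psi$, set

$$
\Phi=\lim_{j\to\infty}g_j\circ\dots\circ g_1\circ\Psi.\tag{5}
$$

The bounds $\|g_j^{\pm1}-\mathrm{id}\|_{C^l}\le C_l2^{jl}\mu_j$ are summable in $j$. Hence all partial compositions and their inverses are bounded in every $C^l$, uniformly in $\theta=(\theta_D)$. The limit $\Phi$ is a smooth volume-preserving diffeomorphism with $\|\Phi-\Psi\|_{C^l}\le C_l\mu$. Scaling $\theta$ gives a smooth volume-preserving isotopy from $\Psi$ to $\Phi$. Thus, if $\Psi$ is the period map of a field $F$, then $\Phi$ is the period map of a nearby field.

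Let $L\ge2$ be a power of two that bounds $\|D\Phi^{\pm1}\|_\infty$ for all $\theta$. The chain rule and induction give, uniformly in $\theta$,

$$
\|D^l\Phi^s\|_\infty\le C_lL^{ls}\qquad(l,s\ge1).\tag{6}
$$

Let $\mathcal V$ be the space of symmetric bilinear maps $B:\mathbb R^d\times\mathbb R^d\to\mathbb R^d$ with $\operatorname{tr}B(\xi,\cdot)=0$ for all $\xi$. It is invariant under linear changes of variables. Since $\det D\gamma_\vartheta=1$, the triple

$$
J_0=\gamma_\vartheta(z),\qquad J_1=D\gamma_\vartheta(z),\qquad J_2=J_1^{-1}D^2\gamma_\vartheta(z)
$$

lies in $\mathbb R^d\times SL_d(\mathbb R)\times\mathcal V$.

**Lemma 2.2.** *For each compact $K\subset(0,1)^d$ there is $\vartheta_K>0$ such that the derivative of $\vartheta\mapsto(J_0,J_1,J_2)$ is onto, with a uniformly bounded right inverse, for $z\in K$ and $|\vartheta|\le2\vartheta_K$.*

*Proof.* At $\vartheta=0$ the derivative sends $Y=\sum\dot\vartheta_lY_l$ to $(Y(z),DY(z),D^2Y(z))$. By the Poincaré lemma, every divergence-free polynomial field of degree at most 2 is a sum of fields $\partial_jf\,e_i-\partial_if\,e_j$ with $\deg f\le3$. Since $\omega(z)>0$, each such $f$ agrees to third order at $z$ with $\omega$ times a cubic polynomial. So the derivative is onto at $\vartheta=0$, and compactness gives the rest. ∎

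### 2.3 Lyapunov exponents and Fourier spectra

In this subsection $\Phi$ is any smooth volume-preserving diffeomorphism. Its top Lyapunov exponent $\lambda(x)=\lim n^{-1}\log\|D\Phi^n(x)\|\ge0$ exists almost everywhere and in $L^1$. Put

$$
\lambda_{\max}=\operatorname{ess\,sup}\lambda,\qquad X^+=\{\lambda>0\},\qquad\chi(y,y')=\limsup_{t\to\infty}\frac1t\log\operatorname{dist}(\Phi^{-t}y,\Phi^{-t}y').
$$

We use three standard facts. None requires ergodicity.

* **(P1)** For almost every $y\in X^+$, the unstable set $\{y':\chi(y,y')<0\}$ is an immersed manifold of positive dimension. There is a measurable partition of $X^+$ whose atoms lie in these manifolds, and whose conditional measures $\mathrm{vol}_y$ are absolutely continuous on them [22, 23; 24, Part I].
* **(P2)** For almost every $y\in X^+$, the fastest unstable set $\{y':\chi(y,y')\le-\lambda(y)\}$ is an immersed manifold. The conditional measures of volume along these manifolds have no atoms. Indeed they have full dimension, by the entropy formulas of [22] and [24, Part II].
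* **(P3)** If $d=2$, the two kinds of manifolds coincide. Up to a null set, $X^+$ is a countable disjoint union of *pieces* of positive area. Each piece is invariant under a power of $\Phi$ that is Bernoulli on it, and $\lambda$ is constant on each piece. A measurable function on a piece that is constant along unstable manifolds off a null set is constant almost everywhere [22; 24, Part I].

**Lemma 2.3.** *Let $a>0$. Let $\Delta_n(x)$ be the supremum of $\operatorname{dist}(x_n,\Phi^nx)$ over all sequences with $\operatorname{dist}(x_0,x)\le e^{-an}$ and $\operatorname{dist}(x_{i+1},\Phi x_i)\le e^{-an}$. Then $\Delta_n\to0$ in measure on $\{\lambda<a\}$.*

*Proof.* Fix $t>0$. Choose $T$ and $\rho>0$ such that $\ell(x)=\log\sup_{B(x,\rho)}\|D\Phi^T\|\ge0$ satisfies $\|\ell/T-\lambda\|_{L^1}\le t^2$. Both volume and $\lambda$ are invariant. By Markov's inequality, outside a set of volume $t$,

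$$
\sum_{i<\lfloor n/T\rfloor}\ell(\Phi^{iT}x)\le(\lambda(x)+t)n .
$$

The distances $d_i=\operatorname{dist}(x_{iT},\Phi^{iT}x)$ satisfy $d_{i+1}\le e^{\ell(\Phi^{iT}x)}d_i+C_Te^{-an}$ as long as $d_i<\rho$. If also $\lambda(x)<a-2t$, induction gives $d_i\le Cne^{-tn}$ for large $n$, and hence $\Delta_n(x)\le C'ne^{-tn}$. Now let $t\to0$. ∎

For $a>0$ define the Fourier tail

$$
\mathcal F_n(a)=\|(I-P_{e^{an}})u_n\|.
$$

Let $\mathcal N_a$ be the space of $f\in L^2$ such that, off some null set, $f(y)=f(y')$ whenever $\chi(y,y')<-a$. It is a closed subspace, and it increases with $a$.

**Lemma 2.4.** *For every $u_0\in L^2$ we have $\liminf_n\mathcal F_n(a)\ge\operatorname{dist}(u_0,\mathcal N_a)$. If $u_0$ vanishes outside $\{\lambda<a\}$, then $\mathcal F_n(a)\to0$.*

*Proof.* For the first claim we may assume by density that $u_0$ is bounded. Then $P_{e^{an}}u_n$ has Lipschitz constant at most $Cn^de^{an}$. Put $f_n=(P_{e^{an}}u_n)\circ\Phi^{-n}$, so that $\mathcal F_n(a)=\|u_0-f_n\|$. If $\chi(y,y')<-a$, then $f_n(y)-f_n(y')\to0$. By Mazur's lemma, any weak limit point of $(f_n)$ is an almost everywhere limit of convex combinations of terms whose indices tend to infinity. It therefore lies in $\mathcal N_a$, and weak lower semicontinuity of the norm gives the claim.

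For the second claim we may assume $u_0=1_{\{\lambda<a\}}f$ with $f$ continuous. Then $u_n=1_{\{\lambda<a\}}\,f\circ\Phi^n$, and Lemma 2.3 gives

$$
\sup_{|z|\le e^{-an}}\|u_n(\cdot+z)-u_n\|\to0 .
$$

If $|\xi_l|>e^{an}$, the mean of $|e^{2\pi i\xi_lt}-1|^2$ over $0\le t\le e^{-an}$ is at least 1. Parseval's identity finishes the proof. ∎

## 3. Equivalence between low-rank and Fourier truncation

### 3.1 The effect of one local perturbation

We first show that a random distortion flattens the bi-orthogonal spectrum of any bounded, rapidly oscillating function. We write $3q$ for the cube concentric with $q$ and three times as wide.

**Lemma 3.1.** *Let $K\subset(0,1)^d$ be compact and $0<m'<m$. There are constants $C$ and $\Lambda_0$ with the following property. Let $\Lambda\ge\Lambda_0$, and let $q$ be a cube with center $c$ and side $\Lambda^{-12}$. Let $H:3q\to\mathbb R^d$ be smooth, with*

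$$
H(c)\in K,\qquad\|(DH)^{-1}\|_\infty\le\Lambda,\qquad\|D^lH\|_\infty\le\Lambda^l\quad(1\le l\le d+3).
$$

*Let $v=\sum_{|\iota|=d}\partial^\iota V_\iota$ on $\mathbb R^d$, where the $V_\iota$ are smooth, $|V_\iota|\le N^{-d}$ and $|v|\le1$. Then*

$$
\int_{|\vartheta|\le\vartheta_K}\|1_q\,v\circ\gamma_\vartheta\circ H\|_{[r]}^4\,d\vartheta\le Cr\,(\Lambda^{40}/N)^{m'}.
$$

*Proof.* Put $f=\gamma_\vartheta\circ H$. By Lemma 2.1 we may replace $1_q$ by a smooth cutoff that equals 1 on $q$, is supported inside $3q$, and has $l$-th derivatives $O(\Lambda^{12l})$. We also insert a smooth nonnegative cutoff in $\vartheta$, supported in $|\vartheta|\le2\vartheta_K$.

Apply (4), and decompose smoothly according to the dyadic sizes $\delta,\delta'\le C\Lambda^{-12}$ of the two displacements. Write the displacements as $\delta p$ and $\delta'p'$, with $\frac12\le|p|,|p'|\le2$. This substitution has Jacobian at most $(\delta\delta')^m$. The integration variables are now $(x,p,p',\vartheta)$.

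The four arguments of $v$ are

$$
\Gamma_0,\qquad\Gamma_0+\delta\Gamma_1,\qquad\Gamma_0+\delta'\Gamma_2,\qquad\Gamma_0+\delta\Gamma_1+\delta'\Gamma_2+\delta\delta'\Gamma_3,\tag{7}
$$

where $\Gamma_0=f(x)$ and

$$
\Gamma_1=\int_0^1Df(x+t\delta p)p\,dt,\qquad\Gamma_2=\int_0^1Df(x+t\delta'p')p'\,dt,
$$

$$
\Gamma_3=\int_0^1\!\!\int_0^1D^2f(x+t\delta p+t'\delta'p')(p,p')\,dt\,dt'.
$$

For $1\le l\le d+1$, the $l$-th derivatives of $\Gamma=(\Gamma_0,\dots,\Gamma_3)$ are $O(\Lambda^{l+2})$. This includes derivatives in $\delta$ and $\delta'$.

We claim that the derivative $D\Gamma$ in the integration variables has a right inverse of norm $O(\Lambda^7)$. Consider first $x=c$ and $\delta=\delta'=0$. With $T=DH(c)$, and $J_0,J_1,J_2$ evaluated at $H(c)$,

$$
\Gamma=\big(J_0,\ J_1Tp,\ J_1Tp',\ J_1J_2(Tp,Tp')+J_1D^2H(c)(p,p')\big).
$$

By Lemma 2.2 we can prescribe the variations $\dot J_0$, $\dot J_1=J_1E$ with $\operatorname{tr}E=0$, and $\dot J_2\in\mathcal V$, at bounded cost. We can also take $(\dot p,\dot p')=t(p,p')$. A given unit variation of $\Gamma$ is obtained in three steps.

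1. The variation of $\Gamma_0$ is $\dot J_0$.
2. The variations of $\Gamma_1$ and $\Gamma_2$ are $J_1(E+tI)Tp$ and $J_1(E+tI)Tp'$. The matrix $E+tI$ is arbitrary and $p\perp p'$, so both can be prescribed with $|E|+|t|=O(\Lambda)$. This changes $\Gamma_3$ by $O(\Lambda^3)$.
3. To correct $\Gamma_3$, take $\dot J_2=TB(T^{-1}\cdot,T^{-1}\cdot)$ with $B\in\mathcal V$. This contributes $J_1TB(p,p')$. The map $B\mapsto B(p,p')$ is onto with bounded right inverse. To see this, rotate $p,p'$ onto the first two axes and use the second derivatives of the divergence-free fields $x_1x_2e_1-\frac12x_2^2e_2$, $\ x_1x_2e_2-\frac12x_1^2e_1$ and $x_1x_2e_l$ for $l\ge3$. Thus $|B|=O(\Lambda^4)$ and $|\dot J_2|=O(\Lambda^7)$ suffice.

On the support of the integrand, $D\Gamma$ differs from the matrix just considered by $O(\Lambda^4\Lambda^{-12})$. This proves the claim for $\Lambda\ge\Lambda_0$.

Define the vector fields

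$$
X_i=D\Gamma^{\mathsf T}(D\Gamma\,D\Gamma^{\mathsf T})^{-1}(0,0,0,e_i),\qquad1\le i\le d.
$$

The matrix $D\Gamma D\Gamma^{\mathsf T}$ has inverse $O(\Lambda^{14})$ and $l$-th derivatives $O(\Lambda^{6+l})$. Hence $X_i$ has $l$-th derivatives $O(\Lambda^{17+21l})$ for $0\le l\le d$.

The field $X_i$ fixes the first three points in (7) and moves the fourth with velocity $\delta\delta'e_i$. At the fourth point write $v=\sum\partial^\iota V_\iota$, replace each $\partial_i$ by $(\delta\delta')^{-1}X_i$, and integrate by parts $d$ times. The other three factors of $v$ are annihilated by every $X_i$. So the derivatives fall only on the cutoffs and on the fields, and each integration by parts costs $O(\Lambda^{38})$.

Together with the trivial estimate, this bounds the dyadic term by

$$
C(\delta\delta')^m\min\Big\{1,\Big(\frac{\Lambda^{40}}{N\delta\delta'}\Big)^d\Big\}\le C(\delta\delta')^{m-m'}\Big(\frac{\Lambda^{40}}N\Big)^{m'}.
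$$

The sum over dyadic $\delta,\delta'\le1$ converges. ∎

### 3.2 All coordinate systems at once

From now on $\Phi$ is given by (5). Fix $\alpha$, a Fourier mode $u_0$, and $0<a<b$. Put $a_1=(a+b)/2$ and choose $m'<m$ with $3\beta:=m'a_1-ma>0$. For each $n$ set

$$
r=e^{man},\qquad N=e^{a_1n},\qquad s=\lfloor\eta n\rfloor,\qquad\Lambda=L^{2s},\qquad j=\lceil3\log_2n\rceil,
$$

where $\eta\in(0,\frac12)$ is so small that

$$
\Lambda^{56d}\le e^{\beta n},\qquad\Lambda^{14}\le N,\qquad N\Lambda\le e^{bn}.\tag{8}
$$

Both $2^j$ and $1/\mu_j$ are $e^{o(n)}$. Given $0<\kappa<\eta$, we use three dyadic grids:

* *blocks* $D$ of side $2^{-j}$;
* *cells* $Q$ of side $2^{-\lceil\kappa n\rceil}$;
* *patches* $q$ of side $\Lambda^{-12}$.

For large $n$, each cell is a union of patches.

Choose a smooth $\phi$ supported in the unit ball, with integral 1 and vanishing moments of orders $1,\dots,d-1$. Let $\mathcal AU(x)=\int\phi(z)U(x+z/N)\,dz$. If $U$ is smooth and $|U|\le1$, then $\mathcal AU$ has Lipschitz constant $O(N)$. Taylor's formula with integral remainder also gives

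$$
U-\mathcal AU=\sum_{|\iota|=d}\partial^\iota V_\iota,\qquad|V_\iota|\le CN^{-d}.\tag{9}
$$

Single out the factor $g_j$ in (5) by writing $\Phi=R'\circ g_j\circ R$. For a set $\mathcal D$ of blocks, let $\Phi_{\mathcal D}$ be the map obtained by setting $\theta_D=0$ for $D\in\mathcal D$. Define

$$
U_{\mathcal D}=u_0\circ\Phi_{\mathcal D}^{\,n-s-1}\circ R',\qquad G_{\mathcal D}=R\circ\Phi_{\mathcal D}^{\,s},\qquad h_{\mathcal D}=(U_{\mathcal D}-\mathcal AU_{\mathcal D})\circ g_j\circ G_{\mathcal D}.
$$

In $h_{\mathcal D}$ the perturbations attached to $\mathcal D$ act at one time only. We drop the subscript when $\mathcal D$ is empty, so that $u_n=U\circ g_j\circ G$.

**Lemma 3.2.** *Fix $\kappa$ and a compact $K\subset(0,1)^d$. There is an integer $k$ such that, almost surely, the following holds for every coordinate system $\pi$ and all sufficiently large $n$. Let $q_1,\dots,q_k$ be patches in one cell, and let $\mathcal D=\{D_1,\dots,D_k\}$ consist of distinct blocks. If $G_{\mathcal D}\pi(q_i)$ meets $A_{D_i}^{-1}K$ for every $i$, then*

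$$
\|1_{q_i}\,h_{\mathcal D}\circ\pi\|_{[r]}^2\le|q_i|/n\qquad\text{for at least one }i.
$$

*Proof.* Choose $l_0\ge d+3$ with $2^{\kappa l_0}\ge L^4$. Call $\pi$ admissible if its derivatives of orders $1,\dots,l_0$ are bounded by $n$. Every $\pi$ is admissible for large $n$.

On a cell, an admissible $\pi$ differs from its Taylor polynomial of degree $l_0-1$ by $O(nL^{-4n})$. Round the coefficients of this polynomial to precision $L^{-3n}$, and choose one admissible representative $\pi'$ for each outcome. Then every admissible $\pi$ is within $L^{-2n}$ of a representative on that cell. The representatives are not random. The number of pairs (cell, representative) is at most $e^{C_1n}$, with $C_1$ independent of $k$.

Suppose that the assertion fails for an admissible $\pi$. The function $h_{\mathcal D}$ has Lipschitz constant $O(L^n)$. Let $K'$ be a fixed compact neighborhood of $K$ in $(0,1)^d$, and let $c_i$ be the center of $q_i$. For large $n$, the representative $\pi'$ then satisfies

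$$
A_{D_i}G_{\mathcal D}\pi'(c_i)\in K',\qquad\|1_{q_i}h_{\mathcal D}\circ\pi'\|_{[r]}^2>\frac{|q_i|}{4n}\qquad(1\le i\le k).\tag{10}
$$

Fix $\pi'$, the patches and the blocks, and condition on all coefficients other than $\theta_{D_1},\dots,\theta_{D_k}$. This determines $U_{\mathcal D}$ and $G_{\mathcal D}$, and hence the first condition in (10). Suppose that this condition holds for every $i$. By (6), the map $H_i=A_{D_i}G_{\mathcal D}\pi'$ satisfies the hypotheses of Lemma 3.1 and sends $3q_i$ into the unit cube. On $q_i$,

$$
h_{\mathcal D}\circ\pi'=\big[(U_{\mathcal D}-\mathcal AU_{\mathcal D})\circ A_{D_i}^{-1}\big]\circ\gamma_{\mu_j\theta_{D_i}}\circ H_i .
$$

This function depends only on $\theta_{D_i}$. The $k$ inequalities in (10) are therefore conditionally independent.

By (9), Lemma 3.1 applies with $2^{-j}N$ in place of $N$. By Markov's inequality and $m'\le d/2$, each inequality in (10) has conditional probability at most

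$$
C\,n^2\Lambda^{24d}\,\mu_j^{-M}\,r\,(2^j\Lambda^{40}/N)^{m'}\le\Lambda^{44d}e^{-3\beta n+o(n)}.
$$

There are $\Lambda^{12d}e^{o(n)}$ choices for each pair $(q_i,D_i)$. By (8), the probability that (10) holds for some choice is at most $e^{(C_1-k\beta)n}$ for large $n$. Take $k>C_1/\beta$ and apply the Borel–Cantelli lemma. ∎

### 3.3 Recurrence and spreading of orbits

To compare $h_{\mathcal D}$ with $h$, we need most orbits to visit $\mathcal D$ only once. Write $x_i=R\Phi^i\pi(x)$, and let $D(x)$ be the block containing $x_s$. The next lemma holds for every $\theta$.

**Lemma 3.3.** *Given $\delta>0$, there are a rational $\kappa\in(0,\eta)$ and a cube $K=[t,1-t]^d$, with $t>0$ rational, with the following property. For every $\pi$ and all large $n$ there is a set $\Omega$ with $|\pi^{-1}X^+\setminus\Omega|\le\delta$ such that:*

1. *$x_s\in A_{D(x)}^{-1}K$ for $x\in\Omega$;*
2. *$x_i\notin D(x)$ for $x\in\Omega$ and $0\le i<n$, $i\ne s$;*
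3. *$|\{x\in\Omega\cap Q:D(x)=D\}|\le n^{-2}|Q|$ for every cell $Q$ and block $D$.*

*Proof.* We may assume $|X^+|>0$. Draw $y$ uniformly from $X^+$, and draw $y'$ from the measure $\mathrm{vol}_y$ of (P1). Then $\chi(y,y')<0$ almost surely, and the law of $y$ given $y'$ is $\mathrm{vol}_{y'}$.

A finite measure has infinite upper one-dimensional density only on a set of zero length [25, Theorem 6.9]. Such a set is null for $\mathrm{vol}_y$. Hence $\Xi(y)=\sup_{\rho>0}\mathrm{vol}_y(B(y,\rho))/\rho$ is finite almost surely. For any $C_0$ and any set $S$ determined by $y'$,

$$
\mathbb P\big(y\in S,\ \Xi(y)\le C_0\ \big|\ y'\big)\le C_0\operatorname{diam}S.\tag{11}
$$

We identify $x\in\pi^{-1}X^+$ with $y=\Phi^s\pi(x)\in X^+$. This identification preserves volume. We obtain $\Omega$ by removing three sets from $\pi^{-1}X^+$.

Property 1 fails on a set of volume at most $1-|K|$, which we make smaller than $\delta/4$.

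For property 2, apply (11) to the balls $B(\Phi^{-i}y',2i^{-2})$. By the Borel–Cantelli lemma, almost surely $\operatorname{dist}(y,\Phi^{-i}y')>2i^{-2}$ for large $i$. Since $\chi(y,y')<0$, it follows that $\operatorname{dist}(y,\Phi^{-i}y)>i^{-2}$ for large $i$. In particular $y$ is not periodic. The Lyapunov exponents sum to zero, so $\Phi^{-1}$ has the same set $X^+$, and the argument applies to it too. Therefore

$$
\operatorname{dist}(y,\Phi^iy)\ge c(y)\,i^{-2}\quad\text{for all integers }i\ne0,
$$

with $c(y)>0$ almost everywhere. Blocks have diameter $O(n^{-3})$, so failure of property 2 forces $c(y)\le C/n$. This happens on a set of volume $o(1)$.

For property 3, call $D$ *heavy* for $Q$ if $|\{x\in Q:D(x)=D\}|>n^{-2}|Q|$. Each cell has at most $n^2$ heavy blocks. Remove every $x$ whose block is heavy for its cell.

To bound the removed volume, choose $C_0$ and $\chi_0>0$ such that $\Xi(y)\le C_0$ and $\chi(y,y')<-\chi_0$ with probability at least $1-\delta/4$. Take $\kappa<\min(1,\chi_0)\eta$, so that $e^{-\chi_0s}$ is negligible compared with the side of a cell. On this event, apart from probability $o(1)$, the points $\pi^{-1}\Phi^{-s}y$ and $\pi^{-1}\Phi^{-s}y'$ lie in the same cell. The heavy blocks of the second point's cell are determined by $y'$. By (11), the probability that $\Xi(y)\le C_0$ and $Ry$ lies in one of them is $O(n^2n^{-3})$. The removed volume is thus at most $\delta/4+o(1)$. ∎

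### 3.4 The equivalence theorem

**Theorem 3.1.** *Let $\Psi$ be any smooth volume-preserving diffeomorphism of $\mathbb T^d$, $d\ge2$, and let $0<\mu\le1$. For almost every $\theta$, the map $\Phi$ in (5) has the following property. For every $u_0\in L^2$, every splitting $\alpha$, every coordinate system $\pi$ and all $0<a<b$,*

$$
\mathcal E_{e^{mbn}}(u_n\circ\pi)\le\mathcal F_n(a)+o(1),\qquad\mathcal E_{e^{man}}(u_n\circ\pi)\ge\mathcal F_n(b)-o(1)\tag{12}
$$

*as $n\to\infty$.*

*Proof.* The first inequality holds for every $\Phi$. It follows from (2) by truncating $u_n\circ\pi$ at wavenumber $e^{(a+b)n/2}$.

For the second, fix $\theta$ such that Lemma 3.2 holds for all $\alpha$, all Fourier modes $u_0$, all rational $a,b,\kappa$, and all cubes $K=[t,1-t]^d$ with rational $t>0$. This excludes a null set. Let $u_0$ be a Fourier mode and let $a<b$ be rational. We first prove that

$$
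\|h\circ\pi\|_{[r]}\to0.\tag{13}
$$

Fix $\tau>0$. Let $\tau'\in(0,\frac14)$ be chosen below, depending only on $\tau$ and $\phi$. Apply Lemma 3.3 with $\delta=\tau\tau'$, and take the corresponding $k$ from Lemma 3.2.

Call a patch *clean* if $|3q\setminus\Omega|\le\tau'|q|$. The set $G\pi(3q)$ is exponentially small. By property 1, $D(x)$ is therefore a single block $D(q)$ on $3q$ when $q$ is clean and $n$ is large. Call a clean patch *bad* if $\|1_qh\circ\pi\|_{[r]}^2>\tau|q|$.

*Step 1: for large $n$, bad patches fill less than a fraction $\tau$ of each cell.* Suppose that this fails for some cell. Draw $q_1,\dots,q_k$ independently and uniformly from its bad patches, and let $\mathcal D=\{D(q_1),\dots,D(q_k)\}$. At least half of a clean patch lies in $\Omega$, so property 3 gives

$$
\mathbb P\big(D(q_l)=D\big)\le\frac2{\tau n^2}\quad\text{for every block }D .
$$

The $k$ blocks are thus distinct with probability $1-o(1)$.

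Let $Z_l$ be the set of $x\in3q_l$ such that $x_i$ lies in a block of $\mathcal D$ for some $i\ne s$ with $0\le i<n$. For $x\in\Omega$, property 2 excludes the block $D(q_l)$. Given $q_l$, such an $x$ therefore belongs to $Z_l$ with probability at most $2k/(\tau n)$. By Markov's inequality, we can fix a choice with distinct blocks and with $|Z_l|\le2\tau'|q_l|$ for all $l$.

Put $\Theta=g_j\circ G\circ\pi$. For $x\in3q_l\setminus Z_l$, the orbit does not see the perturbations that were switched off. Hence

$$
G_{\mathcal D}\pi(x)=G\pi(x),\qquad U_{\mathcal D}(\Theta x)=U(\Theta x).
$$

On $q_l\setminus Z_l$ this gives $(h-h_{\mathcal D})\circ\pi=[\mathcal A(U_{\mathcal D}-U)]\circ\Theta$.

The map $\Theta^{-1}$ is $\Lambda$-Lipschitz, so by (8) the $1/N$-neighborhood of $\Theta(q_l)$ lies in $\Theta(3q_l)$. There $U_{\mathcal D}-U$ is bounded by 2 and vanishes outside $\Theta(Z_l)$. Young's inequality and the boundedness of $h$ and $h_{\mathcal D}$ now give

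$$
\|1_{q_l}(h-h_{\mathcal D})\circ\pi\|^2\le C_\phi\,\tau'|q_l|.
$$

Each $q_l$ contains a point of $\Omega\setminus Z_l$, so the hypothesis of Lemma 3.2 holds. For the index that the lemma provides, we obtain $\sqrt\tau\le n^{-1/2}+\sqrt{C_\phi\tau'}$. This is impossible for large $n$ if we choose $C_\phi\tau'\le\tau/4$.

*Step 2: the remaining patches.* If $q$ is not clean, then either $\pi^{-1}X^+\setminus\Omega$ or the complement of $\pi^{-1}X^+$ occupies more than $\tau'|q|/2$ of $3q$. Patches of the first kind have total volume at most $2\cdot3^d\delta/\tau'=2\cdot3^d\tau$. By the Lebesgue density theorem, patches of the second kind cover a part of $\pi^{-1}X^+$ of volume $o(1)$.

It remains to control $h$ on $\{\lambda=0\}$. The value $|h(z)|$ is at most a constant times the oscillation of $u_0\circ\Phi^{n-s-1}$ on the ball of radius $C/N$ about $\Phi^{s+1}z$. The set $\{\lambda=0\}$ is invariant, so Lemma 2.3 gives $\|1_{\{\lambda=0\}}h\|\to0$.

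Since $h$ is uniformly bounded, (3) and the two steps give $\limsup_n\|h\circ\pi\|_{[r]}^2\le C\tau$, with $C$ independent of $\tau$. This proves (13).

*Step 3: conclusion.* Put $w_n=u_n\circ\pi$ and $P=P_{e^{bn}}$. The function $w_n-h\circ\pi=(\mathcal AU)\circ\Theta$ has Lipschitz constant $O(NL^s)=o(e^{bn})$. Its image under $I-P$ therefore tends to zero in $L^2$. With (13) and Lemma 2.1 we get

$$
\|(I-P)w_n\|_{[r]}\to0 .
$$

By linearity and density, this holds for every $u_0\in L^2$. Thus $\|w_n\|_{[r]}\le\|Pw_n\|+o(1)$, which gives $\mathcal E_r(w_n)\ge\|(I-P)w_n\|-o(1)$. By (2) applied to $\pi^{-1}$, the right side is at least $\mathcal F_n(b')-o(1)$ for every $b'>b$. Inserting two rationals between given real exponents proves (12). ∎

We call a map *typical* if it satisfies the conclusion of Theorem 3.1.

**Remark.** The proof uses $\pi$ only through bounds on its derivatives. The theorem therefore also holds for moving coordinates $\pi_n$ that are bounded in every $C^l$. Some bound is needed, since the Lagrangian coordinates $\pi_n=\Phi^{-n}$ keep the rank constant.

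## 4. Rank growth in hyperbolic and parabolic PDEs

### 4.1 Hyperbolic PDEs

Let $r_\alpha(w,\varepsilon)$ be the least integer $r\ge1$ with $\mathcal E_r(w)\le\varepsilon$. Put $\mathcal N=\bigcup_{0<a<\lambda_{\max}}\mathcal N_a$, which is empty if $\lambda_{\max}=0$.

**Theorem 4.1.** *Let $\Phi$ be typical. For every $u_0\in L^2$, every $\alpha$ and every coordinate system $\pi$,*

$$
\limsup_{n\to\infty}\frac1n\log r_\alpha(u_n\circ\pi,\varepsilon)\le m\lambda_{\max}\qquad\text{for all }\varepsilon>0,
$$

$$
\liminf_{n\to\infty}\frac1n\log r_\alpha(u_n\circ\pi,\varepsilon)\ge ma\qquad\text{if }0<\varepsilon<\operatorname{dist}(u_0,\mathcal N_a).
$$

*The set $\mathcal N$ is meagre in $L^2$, and it omits at least one of the rank-one functions $e^{2\pi ix_l}$, $1\le l\le d$. For every $u_0\notin\mathcal N$,*

$$
\lim_{\varepsilon\to0}\ \liminf_{n\to\infty}\frac1n\log r_\alpha(u_n\circ\pi,\varepsilon)=m\,\lambda_{\max},\tag{14}
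$$

*and the same holds with $\limsup$.*

*Proof.* By Lemma 2.4, $\mathcal F_n(a)\to0$ for $a>\lambda_{\max}$, so the first inequality in (12) gives the upper bound. If $\varepsilon<\operatorname{dist}(u_0,\mathcal N_a)$ and $0<a'<a$, then Lemma 2.4 and the second inequality in (12) give $\mathcal E_{e^{ma'n}}(u_n\circ\pi)>\varepsilon$ for large $n$. This is the lower bound. The two bounds imply (14).

Suppose that all $d$ functions $e^{2\pi ix_l}$ lie in $\mathcal N$. They then lie in a single $\mathcal N_a$ with $a<\lambda_{\max}$. These functions separate points. Hence some set of full measure meets each fastest unstable manifold with exponent above $a$ in at most one point, which contradicts (P2). So each $\mathcal N_a$ with $a<\lambda_{\max}$ is a proper closed subspace, and $\mathcal N$ is a countable union of such subspaces. ∎

**Remark (cost of tensor formats).** Let $0<a<\lambda_{\max}$ and $\varepsilon<\operatorname{dist}(u_0,\mathcal N_a)$. For $d\ge3$, every dimension tree has an inner vertex that splits the variables into groups $\alpha_1,\alpha_2,\dots$ of at most $d/2$ variables each. In any $\varepsilon$-approximation on that tree, the core array at this vertex has at least

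$$
\prod_ir_{\alpha_i}(u_n\circ\pi,\varepsilon)\ge e^{(da-o(1))n}
$$

entries. For $d=2$ the same count applies to the array of modes, since $r$ independent modes require $r$ basis functions. A full Fourier grid reaches any fixed accuracy with $e^{(d\lambda_{\max}+o(1))n}$ coefficients. For $u_0\notin\mathcal N$, the two exponents agree as $\varepsilon\to0$.

This covers the TT, HT and Tucker formats with any ordering of the variables. The recursive expansions of [3] are sums of fully separated terms, so they need at least $e^{(\lfloor d/2\rfloor a-o(1))n}$ terms, however the modes are propagated.

### 4.2 Separability entropy

For $\|w\|=1$, the separability entropy [14] is $S_\alpha(w)=-\sum_i\sigma_i^2\log\sigma_i^2$. We show that it is governed by the mean logarithmic wavenumber, a functional that Léger [26] used to study mixing.

**Theorem 4.2.** *Let $\Phi$ be typical, and let $u_0\in H^1$ with $\|u_0\|=1$. For every $\alpha$ and every coordinate system $\pi$,*

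$$
S_\alpha(u_n\circ\pi)=m\sum_{\xi\ne0}|\widehat u_n(\xi)|^2\log|\xi|_\infty+o(n).\tag{15}
$$

*In particular $S_\alpha(u_n\circ\pi)-S_\alpha(u_n)=o(n)$, and*

$$
\liminf_{n\to\infty}\frac1nS_\alpha(u_n\circ\pi)\ge m\int_0^\infty\operatorname{dist}(u_0,\mathcal N_a)^2\,da.\tag{16}
$$

*If $d=2$, let $\bar u_0$ equal, on each piece in (P3), the mean of $u_0$ over that piece. Then*

$$
\lim_{n\to\infty}\frac1nS_\alpha(u_n\circ\pi)=\int_{X^+}\lambda\,|u_0-\bar u_0|^2\,dx.\tag{17}
$$

*Proof.* Let $\sigma_i$ be the Schmidt coefficients of $u_n\circ\pi$, and put $\mathcal G_n(a)=\mathcal E_{e^{man}}(u_n\circ\pi)$. Then

$$
\int_0^\infty\mathcal G_n^2\,da=\frac1{mn}\sum_i\sigma_i^2\log i,\qquad\int_0^\infty\mathcal F_n^2\,da=\frac1n\sum_{\xi\ne0}|\widehat u_n(\xi)|^2\log|\xi|_\infty .
$$

The $H^1$ norms of $u_n$ and $u_n\circ\pi$ are $O(L^n)$. Both integrands are therefore at most $\min(1,CL^{2n}e^{-2an})$, which is at most $C'e^{-2a}$ uniformly in $n$. Square (12) with $b=a+t$ and integrate in $a$. By dominated convergence, the two integrals differ by at most $t+o(1)$, for every $t>0$.

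The bound $\sigma_i^2\le1/i$ and Gibbs' inequality for the weights $i^{-1-t}$ give

$$
\sum_i\sigma_i^2\log i\ \le\ S_\alpha(u_n\circ\pi)\ \le\ (1+t)\sum_i\sigma_i^2\log i+\log\sum_ii^{-1-t}.
$$

Letting $t\to0$ proves (15). Lemma 2.4 and Fatou's lemma give (16).

Now let $d=2$, and let $a>0$ satisfy $|\{\lambda=a\}|=0$. Decompose $u_0$ orthogonally as

$$
u_0=1_{\{\lambda<a\}}u_0+1_{\{\lambda>a\}}\bar u_0+1_{\{\lambda>a\}}(u_0-\bar u_0).
$$

The Fourier tail of the first term tends to zero by Lemma 2.4. The second term is a limit of functions with periodic orbits. Its orbit is therefore precompact in $L^2$, and its tail also tends to zero. Hence $\limsup\mathcal F_n(a)$ is at most the norm of the third term.

By (P3), the third term is orthogonal to $\mathcal N_a$, so Lemma 2.4 gives the matching lower bound. Thus

$$
\mathcal F_n(a)^2\to\int_{\{\lambda>a\}}|u_0-\bar u_0|^2\,dx .
$$

Integration in $a$ yields (17). ∎

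Formula (15) is the coordinate independence conjectured in [14], for typical maps and volume-preserving coordinates. Suppose in addition that $\lambda_{\max}>0$. By Theorem 4.1, one of the positive functions $2+\cos2\pi x_l$, $2+\sin2\pi x_l$ lies outside $\mathcal N$. After normalization, (16) gives it a positive lower growth rate, uniformly in $\pi$.

### 4.3 An example: perturbed cat maps

Let $\Psi$ be a hyperbolic linear automorphism of $\mathbb T^2$. It permutes the Fourier modes, so a single mode keeps rank one forever. Thus $\Psi$ is not typical, and "almost every" cannot be dropped from Theorem 3.1.

For small $\mu$, every $\Phi$ in (5) is an area-preserving Anosov map. There is then a single piece, and $\lambda$ equals the Kolmogorov–Sinai entropy $h_{KS}(\Phi)>0$ by Pesin's formula [22]. For almost every $\theta$, every $\pi$ and every $0<\varepsilon<\|u_0-\int u_0\|$, Theorem 4.1 gives

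$$
\lim_{n\to\infty}\frac1n\log r_\alpha(u_n\circ\pi,\varepsilon)=h_{KS}(\Phi).
$$

The entropy rate (17) equals $h_{KS}(\Phi)\,(1-|\int u_0|^2)$. A smooth nonnegative $u_0$ with $\|u_0\|=1$ can have arbitrarily small mean. Prosen's separability complexity, taken over such densities and over volume-preserving coordinates, is therefore

$$
\inf_\pi\ \sup_{u_0}\ \lim_{n\to\infty}\frac1nS_\alpha(u_n\circ\pi)=h_{KS}(\Phi)>0 .
$$

### 4.4 Parabolic PDEs

Let $u^\nu$ solve $\partial_tu=F\cdot\nabla u+\nu\Delta u$ with $u^\nu(0)=u_0$ and $0<\nu\le1$. Diffusion bounds the rank for all times. The next theorem shows that the peak rank has the exponent of a grid that resolves the length $\sqrt\nu$.

**Theorem 4.3.** *Suppose that the period map of $F$ is typical, that $\lambda_{\max}>0$, and that $u_0\in L^2\setminus\mathcal N$. For any $\alpha$ and $\pi$, let $r^*(\nu,\varepsilon)=\sup_{n\ge1}r_\alpha(u^\nu(n)\circ\pi,\varepsilon)$. Then $r^*(\nu,\varepsilon)\le C\nu^{-m/2}$ with $C$ independent of $\nu$, and*

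$$
\lim_{\varepsilon\to0}\ \liminf_{\nu\to0}\frac{\log r^*(\nu,\varepsilon)}{\log(1/\nu)}=\frac m2 .
$$

*Proof.* The energy estimates

$$
2\nu\int_{n-1}^n\|\nabla u^\nu\|^2dt\le\|u_0\|^2,\qquad\frac d{dt}\|\nabla u^\nu\|^2\le C\|\nabla u^\nu\|^2
$$

give $\|\nabla u^\nu(n)\|\le C\nu^{-1/2}\|u_0\|$ for $n\ge1$. Fourier truncation proves the upper bound.

For the lower bound, fix $b>a>\lambda_{\max}$ and let $n=\lfloor\log(1/\nu)/(2b)\rfloor$, so that $\sqrt\nu\le e^{-bn}$. We have $u^\nu(n,x)=\mathbb E\,u_0(X_n)$, where

$$
dX=F(-t,X)\,dt+\sqrt{2\nu}\,dW,\qquad X_0=x .
$$

By Gronwall's inequality, with probability $1-o(1)$,

$$
\operatorname{dist}(X_{i+1},\Phi X_i)\le n\sqrt\nu\le e^{-an}\qquad\text{for all }i<n .
$$

For continuous $u_0$, Lemma 2.3 then gives $\|u^\nu(n)-u_n\|\to0$ as $\nu\to0$. Both evolutions are $L^2$ contractions, so this extends to all $u_0\in L^2$. Hence $r^*(\nu,\varepsilon)\ge r_\alpha(u_n\circ\pi,2\varepsilon)$ for small $\nu$. By (14), the double limit is at least $m\lambda_{\max}/(2b)$. Now let $b\downarrow\lambda_{\max}$. ∎

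## 5. Summary

For almost every map in an explicit family of small smooth perturbations of any volume-preserving diffeomorphism, we showed that the bi-orthogonal spectrum of a transported function is determined, on the exponential scale, by its Fourier spectrum. This holds for all splittings and all smooth volume-preserving coordinates at once.

For data outside a meagre set and small tolerances, ranks grow at the rate $m\lambda_{\max}$, and tree tensor formats have the same exponential cost as a full grid. When $\lambda_{\max}>0$, a small diffusivity limits the rank only at the level $\nu^{-m/2+o(1)}$. For the same maps, the growth of the separability entropy is independent of the coordinates, and in two dimensions its rate is given by (17).

Three problems remain open: to decide whether a prescribed nonlinear map is typical, to treat perturbations that keep the velocity field autonomous or of low separation rank, and to prove that the entropy rate in (15) has a limit when $d\ge3$.
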